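# Multicommodity 3-Route and 4-Route Cuts: A Logarithmic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** In the minimum $h$-route cut problem we are given an undirected graph with edge capacities and $k$ source-sink pairs, and we look for a cheapest set of edges whose removal leaves fewer than $h$ edge-disjoint paths between each pair. We describe a deterministic polynomial-time $O(\log k)$-approximation algorithm for $h\le 4$ and arbitrary capacities. For $h=3$ this improves the ratio $O(\log^4 k)$ of Kolman and Scheideler. An asymptotically better ratio would also improve the best known ratio for the classical multicut problem. The algorithm uses ball-growing only twice, at the beginning and at the end. In between, it runs a recursion of logarithmic depth in which each level costs a constant times the optimum. The guarantee is relative to the minimum cut, not to the maximum multiroute flow.

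**Keywords** Multiroute cut · Multicut · Approximation algorithms

## 1 Introduction

The minimum multicut problem asks for a cheapest set of edges that disconnects each of $k$ given source-sink pairs. Garg et al. [10], extending the ball-growing method of Leighton and Rao [16], approximated it within a factor of $O(\log k)$. No better ratio is known for general undirected graphs.

Multiroute cuts arise when a pair counts as connected only if its connection survives failures. An *$h$-route cut* is a set of edges after whose removal no pair is joined by $h$ edge-disjoint paths. The case $h=1$ is the multicut problem. The corresponding flows, which are combinations of $h$-tuples of edge-disjoint paths, go back to Kishimoto and Takeuchi [13].

Two difficulties appear for larger $h$. First, a region that has been cut off may still contain both terminals of a pair. One has to recurse, and the loss caused by ball-growing is incurred repeatedly. Second, for $h\ge3$ a path can leave a region and return to it, so the subproblems interact. We show that for $h\le4$ both difficulties can be overcome at a constant-factor loss.

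### 1.1 Related results

Bruhn et al. [2] studied multiroute cuts with a single source and uniform capacities. For $h=2$ and general capacities, Chekuri and Khanna [5] obtained the ratio $O(\log^2 n\log k)$ on graphs with $n$ vertices. It was lowered to $O(\log^2k)$ by Barman and Chawla [1], to $O(\log^{3/2}k)$ by Chuzhoy et al. [6], and to $O(\log k\log\log k)$ by Guruganesh et al. [12]. The last result builds on the recursive ball-growing of Seymour [18] and Even et al. [8]. For larger $h$, the papers [6,12] give polylogarithmic ratios when the capacities are uniform and $h$ is fixed, or when the connectivity bound may be violated.

The closest work is that of Kolman and Scheideler [15]. They gave an $O(\log^4k)$-approximation for $h=3$ with general capacities and derived an approximate duality theorem from it. (Their conference version is quoted in [6] with the ratio $O(\log^3k)$.) They also treated a single source for every fixed $h$ [14]. We know of no published polylogarithmic ratio for $h=4$ with general capacities and multiple sources.

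### 1.2 Our results and techniques

The main result, Theorem 1, is a deterministic polynomial-time $O(\log k)$-approximation for the minimum $h$-route cut problem with $h\le4$, in undirected graphs with arbitrary capacities and arbitrary pairs.

Improving this ratio requires improving the ratio for multicut. To see this, replace each edge of a multicut instance by $h$ parallel copies. A multicut gives an $h$-route cut of $h$ times its cost. Conversely, the edges of which an $h$-route cut removes at least one copy form a multicut.

The algorithm first grows balls to obtain shallow spanning trees. It then repeatedly covers one terminal of each pair by small disjoint sets, each of which keeps at most $h-1$ boundary edges. The trees allow us to describe a fractional cover by small sets with linear constraints. We round the cover at a constant loss by adapting the quasi-uniform sampling of Varadarajan [20] and Chan et al. [4]. The linear constraints depend on the fractional solution that is being rounded, so we generate them within the ellipsoid method, in the manner of Carr et al. [3].

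Our treatment of paths that leave a subproblem develops an idea from [15]: short outside connections are protected, and long ones are left to a final cut. This is the step that requires $h\le4$.

We do not improve the upper bound in the duality theorem of [15]. Section 5 shows that the relaxations used there lose a logarithmic factor already for a single source.

## 2 Minimum $h$-Route Cut Problem

The input is a multigraph $G=(V,E)$ without loops, capacities $c$, and commodities $(s_1,t_1),\dots,(s_k,t_k)$ with $s_i\ne t_i$ and $k\ge2$. By scaling and by removing edges of zero capacity, we may assume that the capacities are positive integers. The case $h=1$ is covered by [10], so we fix $h\in\{2,3,4\}$.

For a graph $H$, let $\delta_H(S)$ be the set of edges with exactly one end in $S$. We regard a vector $x\in[0,1]^E$ as a length function. We write $x(F)$ and $c(F)$ for sums over an edge set $F$, and we put
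$$\phi=\sum_{e\in E}c(e)x(e),\qquad \rho=1/102 .$$

**Lemma 1 (Ball Growing [10])** *In any spanning subgraph of $G$ one can find, in polynomial time, an edge set of capacity $O(\phi\log k)$ whose removal has the following effect. In each component that contains a terminal, all edges have length at most $\rho$, and there is a rooted spanning tree in which every path to the root has length at most $\rho$.*

*Proof* Remove the edges longer than $\rho$, at a cost of at most $\phi/\rho$. Define the volume of a ball as $\phi/(2k)$ plus the contribution to $\phi$ of the edges and parts of edges inside it. The region-growing lemma of [10] gives, around any vertex, a ball of radius less than $\rho$ whose boundary has capacity at most $\rho^{-1}\ln(2k+1)$ times its volume. While a terminal remains, cut off such a ball around it and continue in the rest of the graph. The volumes sum to at most $2\phi$, and each ball is spanned by its shortest-path tree. □

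The second tool is a standard uncrossing argument (cf. [17,19]).

**Lemma 2 (Uncrossing)** *Suppose that each set in a family of vertex sets has at most $h-1$ boundary edges. In polynomial time, the sets can be replaced by pairwise disjoint subsets that have the same union and at most $h-1$ boundary edges each.*

*Proof* Any two sets satisfy $|\delta(A\setminus B)|+|\delta(B\setminus A)|\le|\delta(A)|+|\delta(B)|$. If they intersect, we can therefore replace $A$ by $A\setminus B$, or $B$ by $B\setminus A$, without enlarging its boundary. The union is unchanged and the sum of the sizes decreases. □

## 3 Covering by Regions

In this section $H$ is any multigraph with capacities $c$. A *region* is a pair $R=(S,Y)$, where $S$ is a vertex set and $Y$ is a set of at most $h-1$ edges. The region *contains* the vertices of $S$. Its *paid edges* are those of $\delta_H(S)\setminus Y$, and its cost $c(R)$ is their total capacity. Its *ports* are the ends of the edges in $Y$, so it has at most six ports. The cost of a list of regions is the sum of their costs, counted with repetitions.

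We round a fractional cover by halving its multiplicity repeatedly. The ordering and the sampling follow [4,20]. Those arguments need a bound on the number of ways in which vertices can be covered, and here such a bound is available only for the ports. All other vertices are handled by cutting them out of the regions.

**Lemma 3 (Halving)** *Let $N=2^j$ with $j\ge10$, and let $\mathcal R$ be a list of regions. In time polynomial in $N$ and the input size, one can construct a list $\mathcal R'$ of the same length such that:*

*(a) every vertex contained in at least $N$ regions of $\mathcal R$ is contained in at least $N/2$ regions of $\mathcal R'$;*

*(b) every vertex set in $\mathcal R'$ is a subset of one in $\mathcal R$, and every paid edge of $\mathcal R'$ is a paid edge of $\mathcal R$;*

*(c) $c(\mathcal R')\le\frac12(1+6N^{-1/3})\,c(\mathcal R)$.*

*Proof* We first order the regions. Consider any $i$ of them, and call a port of one of them *shallow* if at most $N$ of these $i$ regions contain it. There are at most $6i$ ports, so one of the regions contains at most $6N$ shallow ports. Put this region last and repeat with the others. We obtain an order $R_1,R_2,\dots$, with $R_i=(S_i,Y_i)$, in which each set
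$$K_i=\{v\in S_i : v\text{ is a port of one of }R_1,\dots,R_i\text{ and lies in at most }N\text{ of }S_1,\dots,S_i\}$$
has at most $6N$ elements.

Let $\varepsilon=2^{-\lfloor j/3\rfloor}$, so that $N^{-1/3}\le\varepsilon\le2N^{-1/3}$. Mark each region independently with probability $\frac12+\varepsilon$. Let $D_i$ consist of the vertices $v\in S_i$ such that, among $R_1,\dots,R_i$, at most $N$ regions contain $v$ and more than $N/2$ unmarked regions contain $v$. We keep $R_i$ if it is marked or if $D_i\cap K_i\ne\emptyset$. Otherwise we replace it by $(D_i,\emptyset)$.

For (a), consider the first $N$ regions that contain a vertex. The vertex can be lost only from the first $N/2$ unmarked ones among them, because it belongs to $D_i$ for each later unmarked $R_i$ among them.

For (b), suppose that $R_i$ was replaced, and let $uv$ be an edge with $u\in D_i$ and $v\notin D_i$. Whether a vertex lies in $D_i$ depends only on which of $S_1,\dots,S_i$ contain it. Hence $uv\in\delta_H(S_l)$ for some $l\le i$. If $uv$ belonged to $Y_l$, then $u$ would be in $D_i\cap K_i$. Thus $uv$ is a paid edge of $R_l$.

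For (c), let $U_v$ be the indicator of the event that more than $N/2$ of the first $N$ regions containing $v$ are unmarked. (If fewer than $N$ regions contain $v$, we consider all of them.) By Hoeffding's inequality,
$$\mathbb E[U_v]\le e^{-2\varepsilon^2N}\le e^{-2N^{1/3}} .$$
A vertex $v$ lies in at most $N$ sets $D_i$, and it lies in none unless $U_v=1$. Together with (b), this gives
$$c(\mathcal R')\le\sum_i c(R_i)\Big(\mathbf 1[R_i\text{ marked}]+\sum_{v\in K_i}U_v\Big)+N\sum_{uv\text{ paid in }\mathcal R}c(uv)(U_u+U_v).$$
The expectation of the right side is at most $\big(\frac12+\varepsilon+8Ne^{-2N^{1/3}}\big)c(\mathcal R)$. For $N\ge2^{10}$ we have $8Ne^{-2N^{1/3}}\le N^{-1/3}$, so the expectation satisfies the bound in (c).

The conditional expectations of the right side are weighted sums of binomial tail probabilities. We can therefore fix the marks one at a time, in polynomial time, without increasing the expectation. □

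**Lemma 4 (Cover Rounding)** *Let $Z$ be a vertex set. Suppose that $m$ regions are given with positive weights $w_R$, and that for each vertex of $Z$ the regions containing it have total weight at least $1$. In polynomial time one can find a set $F'$ of paid edges of these regions and disjoint vertex sets $P_1,P_2,\dots$ such that:*

- *$c(F')=O\big(\sum_Rw_Rc(R)\big)$;*
- *the sets $P_j$ cover $Z$, and each is a subset of one of the regions;*
- *$|\delta_{H-F'}(P_j)|\le h-1$ for every $j$.*

*Proof* We may assume that all weights are at most $1$. Let $N$ be the least power of two with $N\ge\max\{m,2^{10}\}$, and take $\lfloor2Nw_R\rfloor$ copies of each region $R$. Every vertex of $Z$ lies in at least $2N-m\ge N$ regions of this list.

Apply Lemma 3 with the parameters $N,N/2,\dots,2^{10}$. The final list still covers $Z$, and its cost is at most
$$\frac{2^9}{N}\prod_{j\ge10}\big(1+6\cdot2^{-j/3}\big)\cdot2N\sum_Rw_Rc(R).$$
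The product converges. Let $F'$ be the set of paid edges of the final list, and apply Lemma 2 in $H-F'$. □

## 4 The Recursive Algorithm

We describe a procedure Round$(x)$ for an arbitrary rational vector $x\in[0,1]^E$. It either returns an $h$-route cut of capacity $O(\phi\log k)$, or finds a linear inequality that is violated by $x$ and satisfied by the incidence vectors of all $h$-route cuts.

The procedure starts by applying Lemma 1 to $G$. It then treats separately each component $K$ that contains both terminals of some commodity. Fix such a component and let $T$ be its rooted spanning tree. Let $\pi(v)$ be the edge set of the path in $T$ from $v$ to the root, so that $x(\pi(v))\le\rho$.

Neither $K$ nor $T$ changes later. All further removals take place in a *working graph* $G'$, initially equal to $K$.

### 4.1 Independence of the Pieces

A subproblem, called a *piece*, is given by a family $\mathcal O$ of at most five disjoint nonempty subsets of $V(K)$, each with $|\delta_{G'}(O)|\le h-1$. We call them the *outer sets*. The *interior* of the piece is $X=V(K)\setminus\bigcup\mathcal O$. Its commodities are those in
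$$I=\{i: s_i,t_i\in X\}.$$
We consider only pieces with $I\neq\emptyset$. The graph $H$ of the piece is obtained from $G'$ by contracting each outer set to one node and deleting loops.

A cycle is *short* if its length is at most $3\rho$. Two parallel edges also count as a cycle. Before processing a piece, we *discard* from $G'$, one at a time, edges that lie on no short cycle of $G'$, until no such edge remains. Discarded edges are not added to the cut. Lemma 8 will justify this.

Next, we choose a short cycle of $G'$ through each boundary edge of each outer set. Let $W$ be the union of the edge sets of these cycles. There are at most $15$ cycles, so
$$x(W)\le45\rho .$$

**Lemma 5** *Each outer set $O$ contains a vertex $r(O)$ with the following property. There are pairwise edge-disjoint paths, one for each $e\in\delta_{G'}(O)$, that lead from $r(O)$ to the end of $e$ in $O$, stay inside $O$, and use only edges of $W$.*

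*Proof* If the boundary is empty, any vertex will do. Otherwise, a cycle through a boundary edge uses an even number of boundary edges. There are at most three of them, so it uses exactly two, and it joins their ends by a path inside $O$.

The boundary therefore has two or three edges, and the ends of all of them in $O$ lie in one tree of $W$-edges inside $O$. If there are two boundary edges, let $r(O)$ be one of the two ends. If there are three, let $r(O)$ be the median of the three ends in the tree. Paths with no edges are allowed. □

We put $r(v)=v$ for $v\in X$, so that every node of $H$ has a representative in $K$.

### 4.2 Splitting a Piece

We measure progress by a weight function $\omega$ on $V(H)$.

- If $|\mathcal O|\le4$, then $\omega(v)=|\{i\in I:s_i=v\}|$.
- If $|\mathcal O|=5$, then $\omega$ is $1$ on the contracted nodes and $0$ elsewhere.

Let $\Omega=\omega(V(H))$. Switching between two weights in this way is a common device for keeping boundaries small in separator hierarchies (cf. [9]).

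We want to cover one terminal of each commodity by regions of weight at most $3\Omega/4$. A natural relaxation represents a family of regions by a function $p:V(H)\to[0,z]$ with $\sum_v\omega(v)p(v)\le z\Omega/2$. Only the upper level sets of $p$ are guaranteed to be light, and the requirement that they cover a terminal is not convex. We make it linear by specifying in advance which vertices each function is responsible for. The tree $T$ supplies a polynomial number of candidates.

A *block* is the vertex set of a component of $T$ after the deletion of at most $h-1$ edges. Let $\Gamma$ be the set of all pairs $\gamma=(A,Y)$, where $A$ is a block and $Y\subseteq E(H)$ has at most $h-1$ edges. The size of $\Gamma$ is polynomial. We introduce variables $z_\gamma$ and $p_\gamma(v)$ for $\gamma\in\Gamma$ and $v\in V(H)$. For $t\in X$ we abbreviate
$$g(t)=\sum_{\gamma=(A,Y):\ t\in A}\big(3p_\gamma(t)-2z_\gamma\big).$$
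The *system of the piece* is

$$0\le p_\gamma(v)\le z_\gamma\qquad\forall\gamma\in\Gamma,\ v\in V(H),\tag{1}$$

$$\sum_{v\in V(H)}\omega(v)p_\gamma(v)\le z_\gamma\Omega/2\qquad\forall\gamma\in\Gamma,\tag{2}$$

$$\sum_{\gamma=(A,Y):\ e\notin Y}|p_\gamma(u)-p_\gamma(v)|\le\begin{cases}2h\,x(e)&\text{if }u,v\in X\\0&\text{otherwise}\end{cases}\qquad\forall e=uv\in E(H),\tag{3}$$

$$g(s_i)+g(t_i)\ge1-x(W)-3x(\pi(s_i))-3x(\pi(t_i))\qquad\forall i\in I.\tag{4}$$

With auxiliary variables for the absolute values, this is a linear system of polynomial size. Once $T$, $H$, $W$ and $\omega$ are fixed, the vector $x$ occurs only on the right-hand sides, and it occurs linearly.

**Lemma 6 (Validity)** *Fix $T$, $H$, $W$ and $\omega$ as above, and let $F^*$ be any $h$-route cut of the input instance. The system (1)–(4) is feasible when $x$ is replaced by the incidence vector of $F^*$.*

*Proof* If $F^*$ meets $W$, set all variables to zero. Assume from now on that $F^*\cap W=\emptyset$. For $S\subseteq V(K)$, let $\hat S=\{v\in V(H):r(v)\in S\}$.

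By Menger's theorem, each commodity of $I$ is separated in $K-F^*$ by a cut with at most $h-1$ edges. Take a side $S$ of this cut with $\omega(\hat S)\le\Omega/2$, and apply Lemma 2 to these sides in $K-F^*$. We obtain disjoint sets $S_1,S_2,\dots$ such that

- $Z_j=\delta_{K-F^*}(S_j)$ has at most $h-1$ edges;
- $\omega(\hat S_j)\le\Omega/2$;
- every commodity of $I$ has a terminal in $\bigcup_jS_j$.

*Passing to $H$.* Let $Y_j=\delta_H(\hat S_j)\setminus F^*$. Extend each edge of $Y_j$, at each of its contracted ends, by the corresponding path of Lemma 5. This gives $|Y_j|$ edge-disjoint paths in $K-F^*$, each with exactly one end in $S_j$. Hence $|Y_j|\le|Z_j|\le h-1$.

*Choosing the blocks.* Let $T_0=\{v:\pi(v)\cap F^*=\emptyset\}$. This set induces a subtree of $T$ that contains the root and has no edge of $F^*$. For each $j$, *choose* the components of $T-Z_j$ that contain a vertex of $T_0\cap S_j$. At most $h$ blocks are chosen for each $j$.

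If $A$ is chosen for $j$, then
$$A\cap T_0\subseteq S_j.\tag{5}$$
Indeed, the tree path between two vertices of $A\cap T_0$ avoids both $Z_j$ and $F^*$, so it avoids $\delta_K(S_j)$.

All chosen blocks are pairwise disjoint. This is clear for blocks chosen for the same $j$. In general, let $v$ lie in a block $A$ chosen for $j$, and let $v_0$ be the first vertex of $T_0$ on the path from $v$ to the root. Every tree path from $v$ to $T_0$ passes through $v_0$. Since $A$ is connected and meets $T_0$, we have $v_0\in A$. By (5), $v_0\in S_j$, so $v$ determines $j$.

*The solution.* For each $j$ and each block $A$ chosen for $j$, put $\gamma=(A,Y_j)$, let $z_\gamma=1$, and let $p_\gamma$ be the indicator function of $\hat S_j$. Set all other variables to zero. Constraints (1) and (2) hold by construction.

Consider (3). An edge with a nonzero left side belongs to $\delta_H(\hat S_j)\setminus Y_j$ for some $j$, and hence to $F^*$. It is then not in $W$, so both of its ends are in $X$. It lies on the boundary of at most two of the disjoint sets $\hat S_j$, and each of these sets is used with at most $h$ blocks. Thus (3) holds.

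Consider (4). A terminal $t\in X$ lies in at most one chosen block, so $g(t)\ge-2$. If $t\in T_0$, then by (5) we have $g(t)=1$ when $t\in\bigcup_jS_j$, and $g(t)=0$ otherwise. So the left side of (4) is at least $1$ when both terminals are in $T_0$. If $a\in\{1,2\}$ of them are outside $T_0$, then the left side is at least $-2a$, while the right side is at most $1-3a\le-2a$. □

**Lemma 7 (Splitting)** *Suppose that (1)–(4) is feasible for the given vector $x$. In polynomial time one can find a set $F'$ of edges inside $X$ and disjoint sets $P_1,P_2,\dots\subseteq V(H)$ such that:*

*(a) $c(F')=O\big(\sum_{e\subseteq X}c(e)x(e)\big)$, where the sum is over the edges with both ends in $X$;*

*(b) $|\delta_{H-F'}(P_j)|\le h-1$ and $\omega(P_j)\le3\Omega/4$ for every $j$;*

*(c) every commodity of $I$ has a terminal in $\bigcup_jP_j$.*

*Proof* Compute a solution of the system. The right side of (4) is at least $1-51\rho=1/2$. Hence each commodity of $I$ has a terminal $t$ with $g(t)\ge1/4$. Let $Z$ be the set of these terminals.

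For every $\gamma=(A,Y)$ and every $\theta\in(2z_\gamma/3,\,z_\gamma]$, consider the region
$$\big(\{v:p_\gamma(v)\ge\theta\},\,Y\big).$$
For a fixed $\gamma$ there are at most $|V(H)|+1$ distinct regions of this form. Let the weight $w_R$ of each be $12$ times the measure of the set of values $\theta$ that produce it.

By (2), the vertex set of each region has $\omega$-weight at most $z_\gamma\Omega/(2\theta)\le3\Omega/4$. The regions containing a terminal $t\in Z$ have total weight
$$12\sum_\gamma\max\{0,\,p_\gamma(t)-2z_\gamma/3\}\ge4g(t)\ge1 .$$
An edge $uv\notin Y$ is paid for a set of values $\theta$ of measure at most $|p_\gamma(u)-p_\gamma(v)|$. By (3), only edges inside $X$ are paid, and
$$\sum_Rw_Rc(R)\le24h\sum_{e\subseteq X}c(e)x(e).$$
Lemma 4 completes the proof. □

### 4.3 Putting it Together

For $P\subseteq V(H)$, let $\tilde P\subseteq V(K)$ be the set obtained by expanding the contracted nodes of $P$. The complete procedure is as follows.

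> **Round$(x)$**
>
> 1. Let $F$ be the edge set given by Lemma 1 for $G$.
> 2. For each component $K$ of $G-F$ that contains both terminals of a commodity, set $G':=K$ and call Split$(\emptyset)$.
> 3. Apply Lemma 1 to $G-F$, which still contains the discarded edges. Add the resulting edges to $F$ and return $F$.
>
> **Split$(\mathcal O)$**
>
> 1. While some edge of $G'$ lies on no short cycle of $G'$, discard it.
> 2. Form the system (1)–(4). If it is infeasible, abort Round.
> 3. Compute $F'$ and $P_1,P_2,\dots$ by Lemma 7. Add $F'$ to $F$ and remove it from $G'$.
> 4. For each $P_j$ that contains both terminals of a commodity of $I$, call Split$(\mathcal O_j)$, where
> $$\mathcal O_j=\{O\in\mathcal O:O\subseteq\tilde P_j\}\cup\{V(K)\setminus\tilde P_j\}.$$

We check that each $\mathcal O_j$ defines a piece. The new outer set is nonempty because $\omega(P_j)<\Omega$. It has at most $h-1$ boundary edges, and boundaries can only shrink later. If $|\mathcal O|\le4$, then $|\mathcal O_j|\le5$. If $|\mathcal O|=5$, then $|\mathcal O_j|\le\lfloor15/4\rfloor+1=4$. The interior of the new piece is $X\cap P_j$.

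**Lemma 8** *Round$(x)$ runs in polynomial time. If it does not abort, it returns an $h$-route cut of capacity $O(\phi\log k)$.*

*Proof* A call with $|\mathcal O|\le4$ passes at most $3|I|/4$ commodities to each child. The children of a call with $|\mathcal O|=5$ have at most four outer sets and at most $|I|$ commodities. So the recursion has depth $O(\log k)$.

Pieces at the same depth have disjoint interiors. There are thus at most $k$ of them, and by Lemma 7(a) their total cost is $O(\phi)$. The two applications of Lemma 1 add $O(\phi\log k)$. This proves the bounds on time and cost.

Every commodity that survives Step 1 of Round is eventually separated in its working graph by at most $h-1$ edges. Indeed, in any piece to which it belongs, one of its terminals lies in some $P_j$. Either $P_j$ separates the two terminals, or the commodity is passed to a child.

It remains to show that the discarded edges do no harm. Let $F$ be the returned set, and suppose that a component $L$ of $G-F$ contains $h$ edge-disjoint paths between $s_i$ and $t_i$. The component $L$ lies within one component $K$ of Step 2.

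By Step 3, each edge of $L$ that is not a bridge lies on a fundamental cycle of $L$ of length at most $3\rho$. We claim that no such edge was discarded. Otherwise, take the first one that was. The edges of its fundamental cycle are not bridges of $L$, so none of them had been discarded earlier, and none of them is in $F$. The cycle was therefore present in $G'$ at that moment, a contradiction.

Since $h\ge2$, the $h$ edge-disjoint paths use no bridge of $L$. They are thus all present in the final working graph, where $s_i$ and $t_i$ are separated by at most $h-1$ edges. This is impossible. □

**Lemma 9** *If Round$(x)$ aborts, one can compute in polynomial time a linear inequality that is violated by $x$ and satisfied by the incidence vector of every $h$-route cut. Its encoding length is polynomial in the size of the instance, independently of $x$.*

*Proof* Write the infeasible system as $Mu\le b+Dx$. The entries of $M$, $b$ and $D$ can be taken to be integers of absolute value $O(k)$. By Farkas' lemma, the polytope
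$$\{\lambda\ge0:\ \lambda^{\mathsf T}M=0,\ \mathbf 1^{\mathsf T}\lambda=1\}$$
has a vertex $\lambda$ with $\lambda^{\mathsf T}(b+Dx)<0$. Such a vertex can be found by linear programming, and its encoding length is bounded in terms of $M$ alone. By Lemma 6, the inequality $\lambda^{\mathsf T}(b+Dx')\ge0$ holds for the incidence vector $x'$ of every $h$-route cut. □

We use the ellipsoid method in the following form [11, Chapter 6]. Given a strong separation oracle for a polytope with $0/1$ vertices, one can find a point of the polytope, or conclude that it is empty, in oracle-polynomial time.

**Theorem 1** *For $h\le4$, the minimum $h$-route cut problem in undirected graphs with arbitrary capacities and $k\ge2$ commodities has a deterministic polynomial-time $O(\log k)$-approximation algorithm.*

*Proof* We may assume that $h\ge2$ and that the empty set is not an $h$-route cut, so that $\mathrm{OPT}\ge1$. For $B=1,2,4,\dots$, let $Q_B$ be the convex hull of the incidence vectors of the $h$-route cuts of capacity at most $B$. We run the ellipsoid method on $Q_B$ and answer a query $x$ as follows.

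If $x\notin[0,1]^E$ or $\sum_ec(e)x(e)>B$, we return the violated inequality. Otherwise we call Round$(x)$. If it aborts, we return the inequality of Lemma 9. If it does not abort, we stop the whole algorithm and output its cut, which has capacity $O(B\log k)$ by Lemma 8.

Until we stop, all answers are correct separations from $Q_B$, so each run takes polynomial time. If the method returns a point of $Q_B$, we call Round on that point. By Lemma 9 this call cannot abort, and we stop as before.

For $B\ge\mathrm{OPT}$ the polytope $Q_B$ is nonempty. Hence the algorithm stops at some $B\le2\,\mathrm{OPT}$. □

**Corollary 1** *The ratio $O(\log k)$ is also achievable when each commodity has its own threshold $h_i\le4$.*

*Proof* Treat the commodities of each threshold as a separate instance and take the union of the at most four cuts. The optimum of each instance is at most the overall optimum. □

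## 5 Relation to Multicommodity Multiroute Flows

The duality theorem of [15] rests on the relaxation that minimizes $\sum_ec(e)x(e)$ subject to $x\ge0$ and $x(q)\ge1$ for every union $q$ of $h$ edge-disjoint paths between a source and its sink. Its optimum is $f/h$, where $f$ is the value of a maximum $h$-route flow. The other relaxation considered in [15] has optimum at most $f$ [15, Theorem 3].

The following example shows that both can be far from the integral optimum, even when the task is only to cut all sinks off from one source.

**Proposition 1** *For $k=2^d$ with $d\ge1$, there is a single-source instance with $k$ sinks in which every 3-route cut has capacity at least $df/6$.*

*Proof* Take a complete binary tree of depth $d$. Create two vertices $a_v,b_v$ for each node $v$, and identify the two vertices of the root to form the source $s$. Join a node $v$ of height $j$ to its parent $u$ by three edges of capacity $k$:

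- two copies of $a_va_u$ and one of $b_vb_u$, if $j$ is even;
- one copy of $a_va_u$ and two of $b_vb_u$, if $j$ is odd.

For each leaf $v$ (of height $0$), add a *rung* $a_vb_v$ of capacity $1$, and make $a_v$ a sink.

Consider three edge-disjoint paths from a sink $a_v$ to $s$. They use the rung at $v$. Each path crosses exactly once the three-edge boundary of every proper subtree that contains $v$. Let $u$ be an ancestor of $v$ of height between $1$ and $d-1$. The number of paths arriving at $a_u$ from the child that leads to $v$ differs from the number leaving $a_u$ for the parent. So one path passes between $a_u$ and $b_u$ through the other child's subtree, where it uses a rung.

The three paths therefore use at least $d$ rungs. Assigning length $1/d$ to each rung and $0$ to all other edges is feasible, and so $f\le3k/d$.

Now remove edges of total capacity less than $k/2$. All of them are rungs. Descend from the root, always to a child in whose subtree fewer than half of the rungs were removed. At each step, the subtree of the other child retains a rung, and so does the leaf that we reach. Using these rungs for the passages described above, we obtain three edge-disjoint paths from that leaf's sink to $s$. Hence every 3-route cut has capacity at least $k/2\ge df/6$. □

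Two questions are not settled here. The first is whether the minimum 3-route cut is always $O(f\log k)$. The second is whether Theorem 1 extends to every fixed $h$. For $h\ge5$, two paths can pass through one outer set, and short cycles no longer provide the disjoint paths of Lemma 5.

## References

1. S. Barman and S. Chawla. Region growing for multi-route cuts. In *Proc. SODA*, 2010. arXiv:0908.0350.
2. H. Bruhn, J. Černý, A. Hall, P. Kolman, and J. Sgall. Single source multiroute flows and cuts on uniform capacity networks. *Theory of Computing*, 4:1–20, 2008.
3. R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.
4. T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *Proc. SODA*, 2012.
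5. C. Chekuri and S. Khanna. Algorithms for 2-route cut problems. In *Proc. ICALP*, 2008.
6. J. Chuzhoy, Y. Makarychev, A. Vijayaraghavan, and Y. Zhou. Approximation algorithms and hardness of the $k$-route cut problem. In *Proc. SODA*, 2012. arXiv:1112.3611.
7. R. Diestel. *Graph Theory*. Springer, 5th edition, 2017.
8. G. Even, J. Naor, S. Rao, and B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. *J. ACM*, 47:585–616, 2000.
9. J. Fakcharoenphol and S. Rao. Planar graphs, negative weight edges, shortest paths, and near linear time. *J. Comput. Syst. Sci.*, 72:868–889, 2006.
10. N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25:235–251, 1996.
11. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
12. G. Guruganesh, L. Sanità, and C. Swamy. Improved region-growing and combinatorial algorithms for $k$-route cut problems. In *Proc. SODA*, 2015. arXiv:1410.5105.
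13. W. Kishimoto and M. Takeuchi. On $m$-route flows in a network. *IEICE Transactions*, J-76-A:1185–1200, 1993.
14. P. Kolman and C. Scheideler. Approximate duality of multicommodity multiroute flows and cuts: single source case. In *Proc. SODA*, 2012.
15. P. Kolman and C. Scheideler. Towards duality of multicommodity multiroute cuts and flows: multilevel ball-growing. *Theory of Computing Systems* manuscript, August 2012. Preliminary version in *Proc. STACS*, 2011.
16. T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46:787–832, 1999.
17. D. Lokshtanov and D. Marx. Clustering with local restrictions. *Information and Computation*, 222:278–292, 2013.
18. P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15:281–288, 1995.
19. Z. Svitkina and É. Tardos. Min-max multiway cut. In *Proc. APPROX*, 2004.
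20. K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *Proc. STOC*, 2010.
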